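# Benefits of free weights in topic models

Claude

*Autonomous unpublished manuscript*

## Abstract

Topic models are commonly fitted by Expectation Maximization (EM), and the usual advice is to restart it many times because of local maxima. We determine the numbers of topics for which a correctly specified model can have such maxima. With two topics, the population log-likelihood has no spurious local maximum, whatever the vocabulary, the documents and the overlap between the topics. EM started from equal weights reaches a global maximum exactly when the initial topics lie off an explicit hypersurface. For generic corpora it converges from almost every initialization, at a geometric rate. The weights must be left free, since fixing the overall share of each topic at its true value can create a spurious maximum. With three or more topics, spurious maxima exist even with free weights, and they trap EM. We also obtain global convergence for the multiplicative updates of rank-two nonnegative matrix factorization and for the two-population admixture model.

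## 1 Introduction

In probabilistic latent semantic analysis (pLSA; Hofmann, 1999), a corpus has $m$ documents over a vocabulary of $n$ words. The words of document $i$ are drawn independently from the distribution

$$P_{ij}=\sum_{z=1}^k w_{iz}\,\phi_{zj},\qquad j=1,\dots,n. \tag{1}$$

Here the *topics* $\phi_1,\dots,\phi_k$ are distributions over words, and $(w_{i1},\dots,w_{ik})$ are the mixing weights of the document. Maximum likelihood in (1) is equivalent to nonnegative matrix factorization (NMF) in Kullback–Leibler divergence (Gaussier and Goutte, 2005). The objective is not concave, and it is usually optimized by EM or by the multiplicative updates of Lee and Seung (2001). If the data really come from (1), can these methods be trapped? To our knowledge this has been open even for two topics, apart from $2\times2$ tables.

Our starting point is an idea of Xu, Hsu and Maleki (2018) for mixtures of two Gaussians: estimate the mixing weights even when they are known, and start them at one half. Suppose that the *prevalence* of each topic, meaning its average weight in the corpus, is known. *Model 1* imposes this knowledge as a constraint. *Model 2* ignores it and is ordinary pLSA. We prove the following.

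1. With two topics, Model 1 can have a spurious local maximum, while Model 2 never has one. No separation, sparsity or anchor words are needed.
2. EM for Model 2, started from equal weights, converges to a global maximum from almost all initial topics. For generic corpora, the initial weights may also be random. We add a finite-sample result and extensions to NMF and genetic admixture.
3. For every $k\ge3$, Model 2 can have a spurious local maximum that traps EM. Thus two is the exact threshold.

**Related work.** For Gaussian mixtures with fixed weights, spurious maxima were found by Jin et al. (2016) and Xu et al. (2018). Balanov and Bendory (2026) showed that free weights remove them for any number of components on the line. Their argument counts zeros of a function of one variable, which has no evident analogue when the components range over a simplex. Dagan et al. (2022) prove global convergence of EM for Gaussian models with one latent variable.

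The two-topic model is a mixture of two product distributions on two features, the document and the word. The closest results treat two *binary* features. For these, Daskalakis et al. (2018) prove global convergence in a naive Bayes model, and Zhang et al. (2019) show that EM escapes the region where one component has tiny weight. We allow both features to take any number of values.

For topic models, Awasthi and Risteski (2015) analyze EM-type updates under structural assumptions and informative initializations. Finesso and Spreij (2006) and Lin (2007) study whether multiplicative updates reach stationary points. Fienberg et al. (2010) and Kubjas et al. (2015) study local maxima and EM fixed points for general tables, which need not belong to the model. Other algorithms factor a matrix exactly at rank two (Cohen and Rothblum, 1993) or recover topics that have anchor words (Arora et al., 2012), but they do not explain the behavior of EM.

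Two facts about rank-one approximation anticipate parts of our argument. Positivity can exclude spurious minima (Fattahi and Sojoudi, 2020), and unequal entrywise weights can create them (Srebro and Jaakkola, 2003).

## 2 Theoretical results

This section concerns two topics, which we call $\phi$ and $\psi$.

### 2.1 Sample-based EM and Population EM

The parameter is $\theta=(w,\phi,\psi)$, with $w\in[0,1]^m$ and

$$P_{ij}=w_i\phi_j+(1-w_i)\psi_j .$$

Stars mark the true values. Document $i$ makes up a fraction $p_i>0$ of the corpus, and word $j$ has overall frequency $q_j=\sum_ip_iP^*_{ij}$. We discard words with $q_j=0$ and assume that the rows of $P^*$ are not all equal. Entries of $P^*$ may be zero.

The bracket $\langle\cdot\rangle$ denotes an average over documents with weights $p$, or over words with weights $q$. The prevalence is $\pi=\langle w\rangle$. Put

$$d=\phi-\psi,\qquad s_i=w_i^*-\pi^*,\qquad t_j=d_j^*/q_j .$$

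Then $s$ and $t$ are nonzero vectors with $\langle s\rangle=\langle t\rangle=0$, and

$$P^*_{ij}=q_j(1+s_it_j).$$

The population log-likelihood is

$$\ell(\theta)=\sum_{i,j}p_iP^*_{ij}\log P_{ij}.$$

Its maximum $\ell^*$ is attained exactly when $P=P^*$. The best fit with one topic is $P_{ij}=q_j$, and we denote its value by $\ell_1<\ell^*$.

Let $R_{ij}=P^*_{ij}/P_{ij}$, with $R_{ij}=0$ when $P^*_{ij}=0$. *Population EM* is the iteration

$$w_i'=w_i\sum_jR_{ij}\phi_j,\qquad 
\phi_j'=\frac{\phi_j}{\pi'}\sum_ip_iw_iR_{ij},\qquad 
\psi_j'=\frac{\psi_j}{1-\pi'}\sum_ip_i(1-w_i)R_{ij}, \tag{2}$$

where $\pi'=\langle w'\rangle$. *Sample-based EM* replaces $P^*$ by the observed word frequencies. Initializations always lie in the interior of the parameter set, and Population EM remains there. We write $\theta^{(\tau)}$ and $P^{(\tau)}$ for the iterates.

It helps to view $\theta$ as a list of probability vectors, or *blocks*: the pairs $(w_i,1-w_i)$ and the two topics. For a block $B$, let $\lambda_B=\sum_{e\in B}\theta_e\,\partial_e\ell$. These numbers are $p_i$, $\pi'$ and $1-\pi'$, and (2) reads

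$$\theta_e'=\theta_e\,\partial_e\ell/\lambda_B\qquad(e\in B). \tag{3}$$

Jensen's inequality gives the usual ascent bound

$$\ell(\theta')-\ell(\theta)\ \ge\ \sum_B\lambda_B\,\mathrm{KL}(\theta_B'\,\|\,\theta_B). \tag{4}$$

A point is *stationary* if $\ell$ is finite there and no feasible direction has positive derivative. Equivalently, $\partial_e\ell\le\lambda_B$ for all $e\in B$, with equality when $\theta_e>0$.

### 2.2 Main theoretical results

We begin with Model 1, which maximizes $\ell$ subject to $\pi=\pi^*$.

**Theorem 1.** *For every $\pi^*\in(1/2,1)$, there is a corpus with $m=n=2$ and prevalence $\pi^*$ for which Model 1 has a strict local maximum that is not global.*

The proof is in Appendix A. At this maximum, the more prevalent topic has been matched with the smaller part of the corpus. Once the weights are free, neither this trap nor any other stops EM.

**Theorem 2.** *Start Population EM from $w_i^{(0)}=1/2$ for all $i$ and any positive topics. Put $y_j=\phi_j^{(0)}/(\phi_j^{(0)}+\psi_j^{(0)})$.*

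- *If $\sum_jd_j^*y_j\ne0$, then $\theta^{(\tau)}$ converges to a global maximizer, and $P^{(\tau)}\to P^*$.*
- *If $\sum_jd_j^*y_j=0$, then EM stops after one step, at the value $\ell_1$.*

The second case has probability zero when the initial topics are drawn from a density.

In general, $P^*$ has many factorizations. Suppose, however, that each true topic has a document devoted to it and a word that the other topic never uses. Then $[\psi^*,\phi^*]$ is a maximal segment of the simplex, and any exact fit must contain it. In that case EM recovers $\theta^*$ itself, up to exchanging the topics.

Theorem 2 rests on a description of all stationary points, including those on the boundary.

**Theorem 3.** *Every stationary point of $\ell$ has $P=P^*$ or $\ell=\ell_1$. Those with $\ell=\ell_1$ are not local maxima. Hence every local maximum is global.*

The proof is completed in Appendix C.

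Equal initial weights are convenient, but usually unnecessary. Call a corpus *generic* if all of the following hold:

- every entry of $P^*$ is positive;
- the $s_i$ are distinct, and the $t_j$ are distinct;
- no nonempty proper subfamily of $(p_is_i)_i$ or of $(q_jt_j)_j$ sums to zero.

Almost every $\theta^*$ gives a generic corpus.

**Theorem 4.** *For a generic corpus and Lebesgue-almost every $\theta^{(0)}$, Population EM converges to a global maximizer. Moreover, $\|P^{(\tau)}-P^*\|\le C\rho^\tau$ for some $C<\infty$ and $\rho<1$ that depend on the corpus and on $\theta^{(0)}$.*

This is proved in Appendix D. Our last result in this section, proved in Appendix E, treats a fixed collection of long documents.

**Theorem 5.** *Suppose that $P^*$ is positive and that Population EM from $\theta^{(0)}$ converges to a global maximizer. Observe $N$ independent words from each document. With probability tending to one as $N\to\infty$, Sample-based EM from $\theta^{(0)}$ converges to a global maximizer of the sample log-likelihood. Its limiting matrix is within $O_P(N^{-1/2})$ of $P^*$.*

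### 2.3 Roadmap of the proof for Theorem 2

Xu et al. (2018) first control the sign of the mean estimate. They then compare the iterates with a reference curve on which the product of the weight imbalance and the mean is correct. Here every pair $(i,j)$ has such a curve,

$$(w_i-\pi)\,d_j=(w_i^*-\pi^*)\,d_j^*.$$

Their planar argument does not apply to $mn$ curves. Instead, we control the signs of all the $d_j$ and then find one direction that improves every entry of $P$ at once.

The first step uses the free weights to remove the constraint that topics sum to one. Define

$$F(\theta)=\sum_jF_j,\qquad F_j=\sum_ip_i\big(P^*_{ij}\log P_{ij}-P_{ij}\big).$$

**Lemma 1.** *A stationary point of $\ell$ is stationary for $F$ on the larger set $[0,1]^m\times[0,\infty)^n\times[0,\infty)^n$.*

*Proof.* Stationarity in the weights gives $w'=w$. Hence the multipliers of the two topics are $\lambda_\phi=\pi$ and $\lambda_\psi=1-\pi$. The claim follows from

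$$\partial_{\phi_j}F=\partial_{\phi_j}\ell-\pi,\qquad \partial_{\psi_j}F=\partial_{\psi_j}\ell-(1-\pi),\qquad \partial_{w_i}F=\partial_{w_i}\ell,$$

where the last identity uses $\sum_jd_j=0$. ∎

The words can now be treated separately. A single number, $c=\langle sw\rangle$, determines all their signs.

**Lemma 2.** *Let $\theta$ be stationary. If $c=0$, then $P_{ij}=q_j$ whenever $P^*_{ij}>0$, so $\ell=\ell_1$. If $c>0$, then $d_j=\gamma_jd_j^*$ for some numbers $\gamma_j>0$.*

*Proof.* For fixed $w$, the function $F_j$ is concave in $(\phi_j,\psi_j)$. By Lemma 1 it is maximized at $\theta$. Using $\log x\le x-1$,

$$0\le F_j(\phi_j,\psi_j)-F_j(q_j,q_j)\le\sum_ip_i\,s_it_j\,(P_{ij}-q_j)=c\,t_jd_j. \tag{5}$$

The right side is the linearization of $F_j$ at the interior point $(q_j,q_j)$. If $ct_j\ne0$, that point is not a maximizer. The first inequality is then strict, so $ct_jd_j>0$.

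If $ct_j=0$, both inequalities are equalities. This forces $P_{ij}=q_j$ wherever $P^*_{ij}>0$, which settles the case $c=0$.

It remains to consider $c>0$ and $t_j=0$. Column $j$ of $P^*$ is then positive, so column $j$ of $P$ is constant. Since $w$ is not constant, $d_j=0$, and we take $\gamma_j=1$. ∎

**Lemma 3.** *A stationary point with $c\ne0$ has $P=P^*$.*

*Proof.* Exchanging the fitted topics if necessary, assume $c>0$. Move every coordinate toward its true value, giving word $j$ the speed $\gamma_j$:

$$\dot w_i=w_i^*-w_i,\qquad \dot\phi_j=\gamma_j(\phi_j^*-\phi_j),\qquad \dot\psi_j=\gamma_j(\psi_j^*-\psi_j).$$

This direction is feasible in the larger set of Lemma 1, even on its boundary. Since $d_j=\gamma_jd_j^*$,

$$\dot P_{ij}=\gamma_j\Big[(w_i^*-w_i)d_j^*+w_i(\phi_j^*-\phi_j)+(1-w_i)(\psi_j^*-\psi_j)\Big]=\gamma_j\,(P^*_{ij}-P_{ij}).$$

Stationarity therefore gives

$$0\ \ge\ \dot F=\sum_{i,j}p_i\gamma_j\,(R_{ij}-1)(P^*_{ij}-P_{ij}).$$

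Each term is nonnegative and vanishes only if $P_{ij}=P^*_{ij}$. ∎

EM also has boundary fixed points that are not stationary, so we must show that it avoids them. We state this step in a form that covers the algorithms of Section 3 as well.

**Lemma 4** (proved in Appendix B). *On a product of simplices, let $\ell$ be a positive combination of logarithms of polynomials with nonnegative coefficients. Consider an interior sequence in which each step applies (3) to some of the blocks, and every block is updated in any two consecutive steps.*

1. *If the sequence has a limit point at which all $\lambda_B>0$, then it converges to that point, and the point is stationary.*
2. *A local maximizer at which all $\lambda_B>0$ is stable: a sequence started close enough to it stays in any prescribed neighborhood.*

The remaining observation is that equal initial weights lift the likelihood above $\ell_1$ in one step. After that, the only stationary value left is $\ell^*$. The details are in Appendix B.

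## 3 Results for other models

The proofs for this section are in Appendix F.

### 3.1 Three or more topics

Index both documents and words by $\{\pm1\}^2$, and take $p_i=1/4$. With $\xi=i_1j_1$ and $\zeta=i_2j_2$, set

$$P^*_{ij}=\frac14\Big(1+\frac{133}{200}\,\xi+\frac1{20}\,\zeta\Big),\qquad 
P^\circ_{ij}=\frac14\Big(1+\frac23\,\xi-\frac1{30}\,\xi\zeta\Big). \tag{6}$$

**Theorem 6.** *Both matrices in (6) have rank three and can be written as in (1) with $k=3$ and strictly positive parameters. Among row-stochastic matrices of rank at most three, $P^\circ$ is a strict local maximizer of the log-likelihood. For every $k\ge3$, there is a $k$-topic corpus whose log-likelihood has a non-global local maximum that traps EM from a nonempty open set of initializations.*

The trap in (6) involves no unused topic, no duplicated topic and no active nonnegativity constraint.

### 3.2 Multiplicative updates

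To factor a nonnegative matrix $M$ as $WH$, Lee and Seung (2001) alternate

$$H_{zj}\leftarrow H_{zj}\frac{\sum_iW_{iz}M_{ij}/(WH)_{ij}}{\sum_iW_{iz}},\qquad 
W_{iz}\leftarrow W_{iz}\frac{\sum_jH_{zj}M_{ij}/(WH)_{ij}}{\sum_jH_{zj}}.$$

**Corollary 1.** *Let $M$ be nonnegative of rank two, with no zero row or column. Start from a constant positive $m\times2$ matrix $W$, and update $H$ first. For almost every positive initial $H$, the product $WH$ converges to $M$.*

### 3.3 Admixture

In the two-population admixture model (Tang et al., 2005), $w_i$ is the ancestry fraction of individual $i$, and $\phi,\psi\in[0,1]^n$ list allele frequencies at $n$ biallelic markers. With $P$, $q$ and $d^*$ defined as before, the log-likelihood is

$$\sum_{i,j}p_i\big[P^*_{ij}\log P_{ij}+(1-P^*_{ij})\log(1-P_{ij})\big].$$

**Corollary 2.** *Suppose that $0<P^*_{ij}<1$ and that the rows of $P^*$ are not all equal. Then every local maximum is global. EM started from $w_i=1/2$, $\phi=q+h$ and $\psi=q-h$ converges to a global maximizer whenever*

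$$\sum_j\frac{d_j^*h_j}{q_j(1-q_j)}\ne0 .$$

**Remark 1.** For $J$ markers with any numbers of alleles, treat each (marker, allele) pair as a word. Each population is known to give weight $1/J$ to each marker. Treating these weights as unknown produces Model 2, to which Theorems 2 and 3 apply. We do not know whether this over-parameterization is necessary. We also leave open whether fitting extra topics removes all traps when $k\ge3$.

## A Proof of Theorem 1

Take $p=(\pi^*,1-\pi^*)$, $w^*=\phi^*=(1,0)$ and $\psi^*=(0,1)$. Then

$$\ell=\pi^*\log\big(1-w_1\phi_2-(1-w_1)\psi_2\big)+(1-\pi^*)\log\big(w_2\phi_2+(1-w_2)\psi_2\big),$$

and the global maximum is $0$. Consider the feasible point with $w_2=1$, $w_1=2-1/\pi^*\in(0,1)$ and $\psi_2=0$. Choose $\phi_2\in(0,1]$ to maximize the resulting strictly concave function.

Near this point, $\ell$ is strictly decreasing in $\psi_2$. Lowering $w_2$ forces $w_1$ up, and this lowers both terms because $\phi_2>\psi_2$. Hence the point is a strict local maximum. Its value is negative. ∎

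## B Proof of Theorem 2

From here on, $C$ and $c_0$ denote positive constants that may change from line to line.

### B.1 Proof of Lemma 4

Jensen's inequality over the monomials gives

$$\ell(\theta')-\ell(\theta)\ge\sum_e\theta_e\,\partial_e\ell\,\log(\theta_e'/\theta_e).$$

So (4) holds for each step. We apply the argument of Absil et al. (2005) in the coordinates $z_e=\sqrt{\theta_e}$. These range over a product of spheres, on which $\ell$ is analytic wherever it is finite.

Let $\bar z$ be the limit point. For an updated block, put $r_e=\partial_e\ell/\lambda_B$. The spherical gradient has components

$$2z_e\lambda_B(r_e-1)=2\lambda_B(\sqrt{r_e}+1)(z_e'-z_e).$$

Near $\bar z$, the $\lambda_B$ are bounded below, the $r_e$ are bounded above, and the gradient is Lipschitz. Also $\mathrm{KL}(\theta'_B\|\theta_B)\ge\|z'_B-z_B\|^2$. The gains in $\ell$ tend to zero, so late steps taken near $\bar z$ are small.

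Let $D_\tau$ be the total length of the two steps from $z^{(\tau)}$ to $z^{(\tau+2)}$, and let $\varepsilon_\tau=\ell(\bar z)-\ell(z^{(\tau)})\ge0$. For late iterates near $\bar z$, we have shown

$$\|\nabla\ell(z^{(\tau)})\|\le CD_\tau,\qquad \varepsilon_\tau-\varepsilon_{\tau+2}\ge c_0D_\tau^2. \tag{7}$$

The gradient inequality of Łojasiewicz (1965) states that an analytic function satisfies $|\ell(z)-\ell(\bar z)|^{1-\kappa}\le C\|\nabla\ell(z)\|$ near $\bar z$, for some $\kappa\in(0,1)$. By (7) and the concavity of $x^\kappa$,

$$D_\tau\le C\big(\varepsilon_\tau^\kappa-\varepsilon_{\tau+2}^\kappa\big). \tag{8}$$

This bound telescopes. Once a late iterate is close enough to $\bar z$, the sequence cannot leave the neighborhood and has finite length. It therefore converges to $\bar z$.

The ratios $r_e$ converge too. A limit above one would make the positive coordinate $\theta_e$ grow without bound. A limit below one forces $\theta_e\to0$. Hence the limit point is stationary.

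For part 2, let $\bar z$ be the local maximizer. Each update is continuous near $\bar z$ and fixes it, and $\varepsilon_\tau\ge0$ nearby. So (8) again applies and bounds the distance traveled by $C\varepsilon_0^\kappa$. ∎

### B.2 Completing the proof

For $y\in[0,1]^n$ with $\pi=\langle y\rangle\in(0,1)$, define $\tilde\theta(y)$ by

$$\tilde w_i=\pi,\qquad \tilde\phi_j=\frac{q_jy_j}{\pi},\qquad \tilde\psi_j=\frac{q_j(1-y_j)}{1-\pi}. \tag{9}$$

This point has $P_{ij}=q_j$, and hence log-likelihood $\ell_1$.

The update (2) depends on $\theta$ only through the responsibilities $w_i\phi_j/P_{ij}$. With $y$ as in the theorem, these equal $y_j$ at both $\theta^{(0)}$ and $\tilde\theta(y)$. Thus $\theta^{(1)}$ is also the EM image of $\tilde\theta(y)$. Explicitly, its topics are $\tilde\phi,\tilde\psi$, and

$$w_i^{(1)}=\sum_jP^*_{ij}y_j=\pi+s_i\sum_jd_j^*y_j .$$

If the last sum vanishes, $\theta^{(1)}=\tilde\theta(y)$ is a fixed point.

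Otherwise, (4) gives $\ell(\theta^{(1)})>\ell_1$. Every limit point then has $\ell>\ell_1$. In particular it has $0<\pi<1$, because $\pi\in\{0,1\}$ makes all rows of $P$ equal. By (4), $w'-w\to0$, so $\pi'=\pi$ at a limit point and all $\lambda_B$ are positive there.

Lemma 4 gives convergence to a stationary point. By Lemmas 2 and 3, that point has $P=P^*$. ∎

## C Proof of Theorem 3

Lemmas 2 and 3 prove the first assertion. Suppose that a point with $\ell=\ell_1$ is a local maximum. Then nearby points with the same value are also local maxima.

By Lemma 1, $\phi_j\partial_{\phi_j}F+\psi_j\partial_{\psi_j}F=0$, which says $\pi\phi+(1-\pi)\psi=q$. Put $u_i=w_i-\pi$ and $v_j=d_j/q_j$. These vectors are centered, and

$$\phi_j=q_j\big(1+(1-\pi)v_j\big),\qquad \psi_j=q_j(1-\pi v_j),\qquad P_{ij}=q_j(1+u_iv_j).$$

By Lemma 2, $u_iv_j=0$ wherever $P^*_{ij}>0$. There are three cases.

*Case 1: $v=0$.* Changing $w$ does not change $\ell$. Choose a nearby $w$ with $\langle sw\rangle\ne0$. This contradicts Lemma 3.

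*Case 2: $u=0$.* Changing $v$ does not change $\ell$. The admissible $v$ form a convex set with nonempty interior among centered vectors, so we can choose a nearby one with $\langle tv\rangle\ne0$. Then $\partial_{w_i}\ell=p_is_i\langle tv\rangle$ takes both signs as $i$ varies. All the $w_i$ are equal, so one of them can move in an ascent direction. This is a contradiction.

*Case 3: $u\ne0$ and $v\ne0$.* Here $0<\pi<1$. Shrinking $u$ and $v$ slightly preserves $\ell$ and makes the point interior. The ranges of $u$ and $v$ then give

$$\langle u^2\rangle<\pi(1-\pi),\qquad \langle v^2\rangle<\frac1{\pi(1-\pi)}.$$

Let $I$ and $J$ be the supports of $u$ and $v$. On $I\times J$ we have $s_it_j=-1$, so $s$ is constant on $I$ and $t$ is constant on $J$. Write $p(I)$ and $q(J)$ for the masses of these sets, and make the centered perturbation

$$u\mapsto u+x\Big(\frac{\mathbf 1_I}{p(I)}-1\Big),\qquad v\mapsto v+y\Big(\frac{\mathbf 1_J}{q(J)}-1\Big).$$

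After it, $\langle su\rangle\langle tv\rangle=-xy$. On the support of $P^*$, the perturbed product is $-xv_j-yu_i+O(|xy|)$. Expanding the logarithm,

$$\ell-\ell_1=-xy-\tfrac12\big(x^2\langle v^2\rangle+y^2\langle u^2\rangle\big)+O\big((|x|+|y|)^3\big).$$

Since $\langle u^2\rangle\langle v^2\rangle<1$, this quadratic form takes positive values. This is again a contradiction. ∎

## D Proof of Theorem 4

After one step, $\pi\phi+(1-\pi)\psi=q$. Put $y_j=\pi\phi_j/q_j$. From then on, EM is a rational map of

$$\mathcal M=\{(w,y)\in(0,1)^m\times(0,1)^n:\langle w\rangle=\langle y\rangle\}$$

into itself. We show in turn that neither topic dies out, that saddles attract only a null set, and that the final convergence is geometric. Note that genericity makes every $s_i$ and $t_j$ nonzero.

### D.1 Neither topic dies out

**Lemma 5.** *The sequence $\pi^{(\tau)}$ has a limit point in $(0,1)$.*

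*Proof.* Suppose not. Since $\pi'-\pi\to0$ by (4), we may assume that $\pi\to0$. Put

$$a=w/\pi,\qquad b=y/\pi,\qquad \alpha=\langle sa\rangle,\qquad \beta=\langle tb\rangle,\qquad Z=1+\alpha\beta .$$

The vectors $a,b$ are nonnegative with average one, so they are bounded. Also $Z\ge\min_{i,j}(1+s_it_j)>0$. We have

$$R_{ij}=\frac{1+s_it_j}{1+K_{ij}},\qquad K_{ij}=\frac{\pi}{1-\pi}(a_i-1)(b_j-1).$$

Write $\mathsf E$ for the average with weights $p_iq_j$, and let $\delta^2=\mathsf EK^2$. Then $\delta\to0$, and (2) gives

$$\frac{w_i'}{w_i}=1+s_i\beta+O(\delta),\qquad \frac{y_j'}{y_j}=1+t_j\alpha+O(\delta),\qquad \frac{\pi'}{\pi}=Z+O(\delta). \tag{10}$$

*Step 1: $\alpha$ and $\beta$ tend to zero.* Without the error terms, the induced update of $(a,b)$ is (3) for $\log Z=\log\mathsf E[ab(1+st)]$. This is the update of Baum and Eagon (1967). By (4), it increases $Z$ by at least $c_0G$, where

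$$G=\beta^2\big(\langle s^2a\rangle-\alpha^2\big)+\alpha^2\big(\langle t^2b\rangle-\beta^2\big).$$

It changes $\alpha$ by $\beta(\langle s^2a\rangle-\alpha^2)/Z$, and $\beta$ by the symmetric expression. Restoring the errors gives

$$Z'-Z\ge c_0G-C\delta\,(|\alpha|+|\beta|+\delta). \tag{11}$$

The two parentheses in $G$ are variances. Thus $G=0$ implies that $Z$ is $1$ or one of the numbers $1+s_it_j$. While $Z$ lies in a closed interval avoiding these finitely many values, $G$ is bounded below by compactness. By (11), at late times $Z$ increases inside such an interval, and its downward steps are $o(1)$. It can therefore cross the interval downward only finitely often.

It follows that $Z$ converges. Then $G\to0$, and the increments of $\alpha$ and $\beta$ tend to zero.

If $\alpha\beta$ had a nonzero limit, $\beta$ would eventually keep one sign and stay away from zero. For an index with $s_i\beta>0$, (10) would then force $w_i\to\infty$. Hence $\alpha\beta\to0$. Since $\langle s^2a\rangle\ge\min_i s_i^2>0$, and likewise for $t$, the relation $G\to0$ now gives $\alpha,\beta\to0$. So, at late times, (11) yields

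$$Z'-Z\ge c_0(\alpha^2+\beta^2)-C\delta^2. \tag{12}$$

*Step 2: a potential function.* Let

$$\Lambda=\langle\log w\rangle+\langle\log y\rangle-\log\pi .$$

By Jensen's inequality, $\Lambda\le\log\pi\to-\infty$. The linear part of its increment is

$$\langle w'/w-1\rangle+\langle y'/y-1\rangle-(\pi'/\pi-1)=\mathsf E\big[(R-1)(a+b-ab)\big].$$

The identity $\mathsf E[(R-1)(1+K)]=0$ turns the right side into

$$-\frac{\mathsf E[(R-1)(a-1)(b-1)]}{1-\pi}
=-\frac{\alpha\beta}{1-\pi}+\frac{\mathsf E[RK^2]}{\pi},$$

where we substituted $R-1=st-RK$. Since $R$ is bounded below, expanding the logarithms with (10) gives

$$\Lambda'-\Lambda\ge c_0\delta^2/\pi-C(\alpha^2+\beta^2+\delta^2). \tag{13}$$

By (12) and (13), for a large constant $A$, the sequence $\Lambda+AZ$ is nondecreasing once $\pi$ is small enough. As $Z$ is bounded, this contradicts $\Lambda\to-\infty$. ∎

### D.2 Saddles attract a null set

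By Lemmas 4 and 5, every trajectory converges to a stationary point with $0<\pi<1$. Suppose that this point is not a global maximizer. Then $\langle sw\rangle=0$ and $P_{ij}=q_j$ for all $i,j$, by Lemmas 2 and 3.

Consider the face of the parameter set that contains the point in its relative interior. We find a curve in this face along which $\ell$ is constant but its gradient along the face changes to first order.

- Suppose $\phi=\psi=q$. Since $\langle sw\rangle=0$, genericity gives an index with $0<w_l<1$. Varying $w_l$ preserves $\ell$. The derivative of $\ell$ in the direction $\dot\phi=d^*$ is $\langle sw\rangle\langle t^2\rangle$, which changes to first order.
- Otherwise $w$ is constant, and the point is $\tilde\theta(y)$ from (9). At such points $\partial_{w_i}\ell=p_is_i\langle ty\rangle/(\pi(1-\pi))$, so stationarity gives $\langle ty\rangle=0$. Genericity gives an index with $0<y_l<1$. Varying $y_l$ in (9) preserves $\ell$ and changes this derivative to first order.

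So the Hessian $H$ on the face has a vector $v$ with $v^\top Hv=0$ and $Hv\ne0$. It is therefore indefinite.

The face is invariant under EM. On it, (3) has the form $\theta'=\theta+S(\theta)\nabla\ell$, where $S$ has blocks $(\operatorname{diag}\theta_B-\theta_B\theta_B^\top)/\lambda_B$ and is positive definite on the tangent space. The Jacobian $I+SH$ thus has an eigenvalue greater than one. Its eigenvector is tangent to $\mathcal M$, because EM maps into $\mathcal M$.

We finish with the standard argument used by Lee et al. (2016). In the coordinates $(w,y)$, the map extends analytically to a neighborhood of the fixed point in the hyperplane $\langle w\rangle=\langle y\rangle$. Split the tangent space into the generalized eigenspaces with eigenvalues of modulus greater than one and the remaining ones, and choose adapted norms.

In a small ball, if the difference of two orbits has a larger expanding component than remaining component, it keeps this property and grows geometrically. So the points whose orbits never leave the ball lie on a Lipschitz graph of positive codimension, which is a null set. Countably many such balls cover all the fixed points in question.

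It remains to check that preimages of null sets are null. At the point where all $w_i$ and $y_j$ equal $1/2$, the Jacobian on $\mathcal M$ is

$$(\dot w,\dot y)\mapsto\big(\dot w+s\langle t\dot y\rangle,\ \dot y+t\langle s\dot w\rangle\big).$$

It is invertible, because positivity of $P^*$ gives

$$\langle s^2\rangle\langle t^2\rangle\le s_{\max}|s_{\min}|\,t_{\max}|t_{\min}|<1 .$$

By analyticity, the map on $\mathcal M$ is a submersion almost everywhere. The same holds for the first step, which maps the full parameter set into $\mathcal M$. Hence the initializations that fail form a null set.

### D.3 Geometric convergence

The row-stochastic matrices of rank two form a smooth manifold, on which $\ell$ has a nondegenerate maximum at $P^*$. At a factorization of any such matrix, $\theta\mapsto P$ is a submersion onto this manifold. The kernel of its differential is spanned by two *slides*, which move one topic along the line through both:

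$$\dot\psi=-d,\quad \dot w=1-w;\qquad\text{and}\qquad \dot\phi=d,\quad \dot w=-w. \tag{14}$$

At the limit of EM, at most one constraint of the form $w_i=0$ or $\psi_j=0$ is active. Indeed, two of the first kind would give equal values of $s$, two of the second kind would give equal values of $t$, and one of each would give $P^*_{ij}=0$. Likewise, at most one constraint of the form $w_i=1$ or $\phi_j=0$ is active.

Each slide changes the active constraint at its own end and preserves the one at the other end. So $\theta\mapsto P$ remains a submersion when restricted to the face containing the limit.

Near the limit, the gradient components along this face therefore have norm at least $c_0\|P-P^*\|$. The corresponding coordinates are bounded away from zero, so $\|\nabla_z\ell\|^2\ge c_0(\ell^*-\ell)$. By (7), $\ell^*-\ell$ eventually shrinks by a constant factor every two steps. Pinsker's inequality completes the proof. ∎

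## E Proof of Theorem 5

The sample frequencies satisfy $\hat P=P^*+O_P(N^{-1/2})$. Let $\hat\ell$ be the sample log-likelihood. By the implicit function theorem, there is a neighborhood $U$ of $P^*$ in the rank-two manifold, consisting of positive matrices, with the following property. When $\hat P$ is close enough to $P^*$, $\hat\ell$ has exactly one critical point in $U$, and it lies within $O(\|\hat P-P^*\|)$ of $P^*$. By Pinsker's inequality, every global maximizer lies in $U$, so it is this point.

Fix a time $T$ at which the population iterate is sufficiently close to $P^*$. By continuity, the sample iterate at time $T$ is also close, with probability tending to one. Monotonicity of $\hat\ell$ and Pinsker's inequality then keep all later iterates in a compact subset of $U$. By Lemma 4, they converge to a stationary point.

We show that the full gradient vanishes there. If some $w_i=0$, then $\psi$ is positive, and we take the first slide in (14). Otherwise we take its negative. Choose the sign of the second slide in the same way.

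The sum of these two directions points strictly into the parameter set, and the derivative of $\hat\ell$ along it is zero. Every small perturbation of this direction is feasible, so stationarity forces the gradient to vanish. Since $\theta\mapsto P$ is a submersion, the limiting matrix is the unique critical point in $U$. ∎

## F Proofs for Section 3

### F.1 Proof of Theorem 6

*Factorizations.* The rows of either matrix in (6) have the form

$$\tfrac14\big(1+Ax_1\chi(j)+Bx_2\chi'(j)\big),\qquad x\in\{\pm1\}^2,$$

where $\chi,\chi'$ are distinct nonconstant characters of $\{\pm1\}^2$, $0<|A|\le2/3$ and $0<|B|\le1/20$. This expression is a positive distribution whenever $\frac23|x_1|+\frac1{20}|x_2|<1$. The three points $(\pm1.3,-2)$ and $(0,18)$ satisfy that inequality, and their triangle contains $\{\pm1\}^2$ in its interior. They give the required topics and weights.

*Local maximality.* Direct multiplication shows that $P^*_{ij}=P^\circ_{ij}(1+\zeta/20)$. Let $e_0,e_1,e_2,e_3$ be the functions $1,i_1,i_2,i_1i_2$, each divided by two. In this orthonormal basis,

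$$P^\circ=\operatorname{diag}\big(1,\tfrac23,0,-\tfrac1{30}\big).$$

Let $P^\circ+X$ be a nearby row-stochastic matrix of rank at most three, and put $Y_{ab}=e_a^\top Xe_b$. Norms below are Frobenius norms. The row sums give $Y_{a0}=0$, and the Schur complement gives

$$Y_{22}=\tfrac32Y_{21}Y_{12}-30\,Y_{23}Y_{32}+O(\|X\|^3).$$

Taylor expansion gives

$$4\big[\ell(P^\circ+X)-\ell(P^\circ)\big]=\tfrac15Y_{22}-\sum_{i,j}\frac{1+\zeta/20}{2P^\circ_{ij}}X_{ij}^2+O(\|X\|^3). \tag{15}$$

Split $X=X^++X^-$ according to the sign of $\xi$, and split $Y$ accordingly. Multiplication by $i_1$ exchanges $e_2$ and $e_3$, so $Y^\pm_{32}=\pm Y^\pm_{23}$. Therefore

$$-Y_{23}Y_{32}=(Y_{23}^-)^2-(Y^+_{23})^2\le\tfrac12\|X^-\|^2,$$

and hence

$$\tfrac15Y_{22}\le0.15\,\|X\|^2+3\|X^-\|^2+O(\|X\|^3).$$

The coefficients of the sum in (15) exceed $1$ when $\xi=1$, and exceed $5$ when $\xi=-1$. So (15) is at most $-0.85\|X\|^2+O(\|X\|^3)$.

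*More topics.* For $k>3$, take the direct sum of each matrix in (6) with the identity of size $k-3$, and give all documents equal weight. In a nearby row-stochastic matrix of rank at most $k$, let $\sigma\ge0$ be the total of the entries at the new zero positions.

The linear term $\sum p_i(R_{ij}-1)X_{ij}$ acquires a loss of $\sigma/(k+1)$. Every other change to the calculation is $O(\sigma\|X\|)$. So the local maximum remains strict.

Any $k$-topic factorization of this matrix is a non-global local maximizer in the parameters, with all prevalences positive. Part 2 of Lemma 4 shows that it traps EM from all sufficiently close interior initializations. ∎

### F.2 Proof of Corollary 1

Scale $M$ to have total one, and let $p$ be its vector of row sums. Its normalized rows lie on a segment, so $M_{ij}=p_iP^*_{ij}$ for a two-topic corpus.

Put $y_j=H_{1j}/(H_{1j}+H_{2j})$ for the initial $H$. Direct substitution shows that the first pair of updates gives $(WH)_{ij}=p_iP^{(1)}_{ij}$, with $P^{(1)}$ as in Appendix B.2. For almost every $H$, the likelihood thus exceeds that of every product distribution.

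Now write $WH=\sum_{z=1}^2\pi_za_zb_z^\top$, where $(\pi_1,\pi_2)$, $a_z$ and $b_z$ are probability vectors. The two multiplicative updates are exactly (3) for $\sum M_{ij}\log(WH)_{ij}$, applied to the blocks $(\pi,b_1,b_2)$ and $(\pi,a_1,a_2)$ in turn.

At any limit point both $\pi_z$ are positive. As in Appendix B.2, they equal the multipliers of $a_z$ and $b_z$. Lemma 4 therefore gives convergence to a stationary point. Its row sums are $p$, because this holds after every update of $W$.

The corresponding $(w,\phi,\psi)$ is stationary for $\ell$, since its feasible perturbations map smoothly to feasible perturbations of $(\pi,a,b)$. It has $\ell>\ell_1$, so Theorem 3 gives $WH\to M$. ∎

### F.3 Proof of Corollary 2

The log-likelihood is already a sum over markers of concave functions of $(\phi_j,\psi_j)\in[0,1]^2$, so Lemma 1 is not needed. The proof of Lemma 2 applies with the right side of (5) replaced by

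$$\frac{c\,d_j^*d_j}{q_j(1-q_j)}.$$

The direction in Lemma 3 is feasible, and its derivative is

$$\sum_{i,j}p_i\gamma_j\frac{(P^*_{ij}-P_{ij})^2}{P_{ij}(1-P_{ij})}.$$

So every stationary point has $P=P^*$, or $P_{ij}=q_j$ for all $i,j$. At points of the latter kind, either $d=0$ or $w$ is constant, and

$$\partial_{w_i}\ell=p_is_i\sum_j\frac{d_j^*d_j}{q_j(1-q_j)}. \tag{16}$$

Cases 1 and 2 of Appendix C show that these points are not local maxima.

EM is (3) for the blocks $(w_i,1-w_i)$, $(\phi_j,1-\phi_j)$ and $(\psi_j,1-\psi_j)$. The stated initialization has $P_{ij}=q_j$, and by (16) it is not fixed. The likelihood therefore rises above the best one-population value, and every limit point has $0<\pi<1$.

With $\eta=\min_{i,j}\min(P^*_{ij},1-P^*_{ij})>0$, the multipliers of the frequency blocks are at least $\eta\pi$ and $\eta(1-\pi)$. Lemma 4 gives convergence to a stationary point, which must have $P=P^*$. ∎
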